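# Learning Invariance to Non-Compact Groups in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-wiring and data augmentation are two standard ways to obtain an invariant model. For deep linear networks and finite groups, they are known to have the same critical points. This rests on averaging over the whole group, which is impossible for translations, rigid motions or Lorentz transformations. We ask whether composing random transformations recovers the hard-wired model instead, and how fast. We show that it does, for every finite-dimensional representation and every symmetric random walk satisfying mild conditions. After $k$ steps, the worst-case relative gap between the two optimal losses is either exponentially small or of exact order $k^{-j}$. The integer $j$ depends only on the representation, and every positive value occurs. The best augmentation using products of at most $k$ generators has a gap of exact order $k^{-2j}$. For the Lorentz group, convergence also holds for polynomial networks of any architecture.

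## 1 Introduction

Invariant models use known symmetries of the data to restrict the functions that can be learned. One can hard-wire a symmetry into the architecture, penalize its violation, or train on transformed copies of the data.

Duan and Montúfar (2025) compare these approaches for deep linear networks with a bottleneck. For a finite group acting unitarily, they show that augmentation and hard-wiring have the same critical points. They also observe that the hard-wiring constraint makes sense for finitely generated groups and Lie groups. Their augmented loss has no such extension, because a non-compact group has no uniform distribution. For non-amenable groups, such as the Lorentz group, there is not even an asymptotically invariant sequence of distributions.

One can still apply $k$ small random transformations in a row. This leads to our question: *as $k$ grows, does the augmented problem approach the hard-wired one, and what determines the rate?* The augmented loss itself typically diverges, so the answer cannot be read off from a limiting data distribution.

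### 1.1 Contributions

- We prove that the global optima and critical points of the augmented problem converge to those of the hard-wired problem. We assume neither unitarity, complete reducibility nor amenability.
- We determine the rate. It is exponential or of exact order $k^{-j}$, for an explicit integer $j$ attached to the representation.
- When $j$ is finite, we show that the optimal rate over all distributions on products of at most $k$ generators is $k^{-2j}$.
- We characterize the groups for which the rate is always exponential. For semisimple groups without compact factors, we extend convergence of the optima to nonlinear function spaces.

### 1.2 Related Work

**Loss landscapes.** The critical points of linear networks with squared loss were described by Baldi and Hornik (1989), and in function space by Trager et al. (2020). We use their description in Appendix A.1.

**Invariance and data augmentation.** The closest work is Duan and Montúfar (2025). Chen et al. (2020) and Nordenfors et al. (2023) study full augmentation over compact groups. Recent results quantify partial averaging and partial augmentation (Tahmasebi and Weber, 2025; Tahmasebi et al., 2026; Klintebäck et al., 2026). They concern finite or compact groups, where the polynomial rates in $k$ found here do not occur. Zhou et al. (2026) discuss why averaging arguments fail for non-compact groups. Modeling augmentation by a Markov chain is due to Dao et al. (2019). The simplest instance of our rates, Example 4.1, is a form of Bishop's (1995) equivalence between noise and regularization. We know of no earlier convergence theorem or rate for general representations.

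**Random walks on groups.** Several of our tools are classical. Flags with bounded quotients appear in Conze and Guivarc'h (1974), and graded rescaling in Crépel and Raugi (1978). Centering a cocycle goes back to Guichardet (1972), and Lee and Peres (2013) use harmonic maps to prove diffusive lower bounds. Lemma A.2 is a mean-square relative of the growth theorem of Furstenberg (1963). We prove the estimates we need directly.

## 2 Preliminaries

We write $\mathbf I$ for the identity matrix and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They may depend on the representation, the step distribution and the data, but never on the number of steps. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$.

### 2.1 Invariant Deep Linear Networks

Let $\mathcal G$ be a second countable Hausdorff group and $\rho:\mathcal G\to GL(d_0,\mathbb R)$ a nontrivial continuous representation. The data are $X\in\mathbb R^{d_0\times n}$, of full row rank, and $Y\in\mathbb R^{d_L\times n}$. We absorb the normalization of the loss into $X$ and $Y$.

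Let $V=\mathbb R^{1\times d_0}$ be the space of row vectors, with Euclidean norm $\|w\|:=\|wX\|_2$. The group acts by $w\mapsto w\rho(g)$, and $V^{\mathcal G}$ is the subspace of fixed rows. A matrix is *invariant* if its rows lie in $V^{\mathcal G}$.

A linear network $W=W_L\cdots W_1$ of smallest width $r\ge1$ parametrizes the set $\mathcal M_r$ of matrices of rank at most $r$. The hard-wired problem is
$$L^{inv}=\min\{\|WX-Y\|_F^2:\ W\in\mathcal M_r\text{ invariant}\}.\tag{1}$$
For a distribution $\nu$ on $\mathcal G$ with $\mathbb E_\nu\|\rho(g)\|_F^2<\infty$, the augmented problem is
$$L^{\nu}=\min\{\mathbb E_{g\sim\nu}\|W\rho(g)X-Y\|_F^2:\ W\in\mathcal M_r\}.\tag{2}$$

We call $W$ a *critical point* of either problem if it is critical on the manifold of feasible matrices of the same rank. This includes the end-to-end matrix of every critical point in parameter space (Trager et al., 2020).

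For rows and matrices we put
$$M_\nu=\mathbb E_\nu\rho(g),\qquad \|W\|_\nu^2=\mathbb E_\nu\|W\rho(g)X\|_F^2,\qquad \operatorname{Var}_\nu(W)=\mathbb E_\nu\|W(\rho(g)-M_\nu)X\|_F^2 .$$
The last quantity is the variance of the predictions along the augmented orbits.

### 2.2 Augmentation by Random Compositions

**Definition 2.1.** A distribution $\mu$ on $\mathcal G$ is *admissible* if $g$ and $g^{-1}$ have the same law, $\mathbb E_\mu\|\rho(g)\|_F^2<\infty$, and the support of $\mu$ contains the identity and generates a dense subgroup.

An example is the uniform distribution on a finite symmetric generating set containing the identity. Let $g_1,g_2,\dots$ be independent with law $\mu$. The product $h_k=g_1\cdots g_k$ has law $\mu^{*k}$. For $\nu=\mu^{*k}$ we write $L^k$, $\|\cdot\|_k$ and $\operatorname{Var}_k$. We put $M=M_\mu$, so that $\mathbb E\rho(h_k)=M^k$.

### 2.3 The Order of a Representation

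Set $U_{-1}=0$. Given $U_{i-1}$, let $U_i$ consist of the rows whose orbit is bounded in $V/U_{i-1}$. This gives a chain of $\mathcal G$-stable subspaces
$$V^{\mathcal G}\subseteq U_0\subseteq U_1\subseteq\cdots,$$
which stabilizes at a subspace $U$ after at most $d_0$ steps.

**Definition 2.2.** The *order* $j=j(\rho)$ is the smallest $i\ge1$ such that $U_i/U_{i-1}$ contains a nonzero fixed vector. If there is no such $i$, then $j=\infty$.

We compute the order for several groups in Section 4.

## 3 Main Results

### 3.1 The Gap between Augmentation and Hard-Wiring

Augmentation differs from hard-wiring when the non-invariant part of a feature survives averaging, relative to the size of that feature on the augmented data. We measure this by the *leakage*
$$\varepsilon(\nu)=\max_{w\in V\setminus\{0\}}\frac{\operatorname{dist}(wM_\nu,V^{\mathcal G})^2}{\|w\|_\nu^2}\in[0,1].$$
The next proposition, proved in Appendix A.1, identifies it with the worst-case relative gap between the two problems.

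**Proposition 3.1.** *For every $Y$,*
$$(1-\varepsilon(\nu))\,L^{inv}\le L^\nu\le L^{inv},$$
*and every critical point $W$ of (2) satisfies $\operatorname{Var}_\nu(W)\le\varepsilon(\nu)L^{inv}$. The first inequality is an equality for some $Y$ with $L^{inv}>0$.*

The uniform distribution on a finite group has leakage zero. This is the case treated by Duan and Montúfar (2025).

### 3.2 The Rate under Random Compositions

Our main theorem is proved in Appendix A.2.

**Theorem 3.2.** *Let $\mu$ be admissible and put $\varepsilon_k=\varepsilon(\mu^{*k})$.*

1. *If $j<\infty$, then $\varepsilon_k\asymp k^{-j}$.*
2. *If $j=\infty$, then $\varepsilon_k\le C\theta^k$.*

The mechanism is as follows. A row in $U_i\setminus U_{i-1}$ has mean square of order $k^i$ on the augmented data, and a row outside $U$ has exponentially large mean square. In each quotient $U_i/U_{i-1}$, averaging removes everything except the fixed vectors. Hence level $j$ contains the cheapest non-invariant signal that survives. The main difficulty is to exclude cancellations between levels, because the maximizing row depends on $k$.

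### 3.3 Global Optima and Critical Points

Let $A$ be the invariant least squares solution without a rank constraint, and put $K=AXX^{\mathrm T}A^{\mathrm T}$. The following theorem is proved in Appendix A.3.

**Theorem 3.3.** *Let $\mu$ be admissible, and assume that the nonzero eigenvalues of $K$ are distinct. Let $\widehat W^{inv}$ be the minimizer of (1), and let $\widehat W_k$ be any minimizer of (2) for $\nu=\mu^{*k}$.*

1. *For large $k$, every critical point of either problem is within $C\sqrt{\varepsilon_k}$ of a critical point of the other, and $\widehat W_k$ is within $C\sqrt{\varepsilon_k}$ of $\widehat W^{inv}$. This holds both in $\|\cdot\|_k$ and in $\|\cdot\|_F$.*
2. *If $j<\infty$, then for almost every $Y$,*
$$L^{inv}-L^k\ \asymp\ \operatorname{Var}_k(\widehat W_k)\ \asymp\ \|\widehat W_k-\widehat W^{inv}\|_k^2\ \asymp\ k^{-j}.$$

**Remark 3.4.** The eigenvalue assumption holds for almost every $Y$. The symmetry of $\mu$ cannot be dropped. Take $\mathcal G=\mathbb Z$, $\rho(g)=2^{-g}$, $X=Y=1$, and $\mu$ uniform on $\{0,1\}$. Then $\widehat W^{inv}=0$, whereas $\widehat W_k=(3/4)^k/(5/8)^k\to\infty$.

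### 3.4 The Best Augmentation of a Given Length

The order also limits every other augmentation scheme. We prove this in Appendix A.4.

**Theorem 3.5.** *Let $\Omega=\Omega^{-1}$ be a compact set that contains the identity and generates a dense subgroup. Let $\Omega^k$ be the set of products of $k$ of its elements. If $j<\infty$, then no distribution has leakage zero, and*
$$\inf\{\varepsilon(\nu):\ \operatorname{supp}\nu\subseteq\Omega^k\}\asymp k^{-2j}.$$

Thus random composition needs length of order $\delta^{-1/j}$ to reach a gap $\delta$. The best scheme needs length of order $\delta^{-1/(2j)}$.

### 3.5 Groups with Exponential Rates

Both corollaries below are proved in Appendix A.5.

**Corollary 3.6.** *Every representation of $\mathcal G$ has $j=\infty$ if and only if every continuous isometric action of $\mathcal G$ on a finite-dimensional Euclidean space has a fixed point. Otherwise some representation has $j=1$.*

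Groups with Kazhdan's property (T), such as $SL_3(\mathbb Z)$, have this fixed point property (Delorme, 1977).

**Corollary 3.7.** *Let $\mu$ be admissible and suppose that $U=V^{\mathcal G}$. This holds for every representation of a connected semisimple Lie group without compact factors. Replace $\mathcal M_r$ in (1) and (2) by any closed set $\mathcal F\subseteq\mathbb R^{d_L\times d_0}$ containing an invariant matrix. Then the minimizers $\widehat W_k$ are bounded and lie within $C\theta^k$ of the space of invariant matrices. Every limit point of them is a hard-wired minimizer.*

For a polynomial network, take the input to be the vector of monomials up to the degree of the network. Take $\mathcal F$ to be the closure of its set of coefficient matrices. The conclusion can fail for compact groups, where limited capacity may force every optimum to break the symmetry (Chlon and Chlon, 2026).

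## 4 Examples

**Example 4.1 (Shears).** Let $\mathcal G=\mathbb Z$ and $\rho(t)=\mathbf I-tG$, with $G\ne0$ and $G^2=0$. Then $j=1$. If $\mu$ has variance $\sigma^2$, the augmented loss is
$$\|WX-Y\|_F^2+k\sigma^2\|WGX\|_F^2 .$$
For whitened data, this is the regularized problem of Duan and Montúfar (2025) with $\lambda=k\sigma^2$.

**Example 4.2 (Rigid motions).** Let $\mathcal G$ be a group of isometries of $\mathbb R^p$ containing all translations. Let $V$ be a $\mathcal G$-stable space of polynomials, so that the input is the vector of values of a basis.

Then $U_i$ consists of the elements of degree at most $i$. Indeed, an isometry acts on the top homogeneous part $f_D$ of a polynomial through its orthogonal part. Translation by $t$ adds the unbounded term $t\cdot\nabla f_D$ in degree $D-1$. We obtain:

| Group | Features | $j$ | Random compositions | Best scheme |
|---|---|---|---|---|
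| Translations | degree $\le D$, $D\ge1$ | $1$ | $k^{-1}$ | $k^{-2}$ |
| Rigid motions, $p\ge2$ | degree $\le D$, $D\ge2$ | $2$ | $k^{-2}$ | $k^{-4}$ |
| Translations of $\mathbb C$ and rotation by $2\pi/q$ | $1,\operatorname{Re}z^i,\operatorname{Im}z^i$ for $1\le i\le q$ | $q$ | $k^{-q}$ | $k^{-2q}$ |

In the second row, no nonzero linear form is rotation invariant, but $|x|^2$ is. The third row shows that every order occurs.

**Example 4.3 (Lorentz group).** Every representation of $SO^+(1,3)$ has an exponential rate, and Corollary 3.7 applies. Nevertheless, no augmentation has leakage zero on four-vectors. There $V^{\mathcal G}=0$, while the time-time entry of every $M_\nu$ is at least $1$.

## 5 Conclusion

The equivalence of augmentation and hard-wiring in deep linear networks extends to non-compact groups as a limit (Theorem 3.3). One integer determines the polynomial rate, both for random compositions (Theorem 3.2) and for the best scheme of a given length (Theorem 3.5). Slow convergence occurs exactly for groups that can act on a Euclidean space without a fixed point (Corollary 3.6).

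## 6 Limitations and future work

We study the static landscape of the squared loss, with the exact expectation over transformations. We do not address the cost of sampling these expectations, which may be large when the transformations have large norm. Our constants are not uniform in the dimension. The bound on the weights in Theorem 3.3 is sharp in $\|\cdot\|_k$, but need not be sharp in $\|\cdot\|_F$. We also leave open rank-constrained equivariant maps and the rates for non-symmetric walks.

## A Appendix

### A.1 Proof of Proposition 3.1

Put
$$R=Y-AX,\qquad S=\mathbb E_\nu\,\rho(g)XX^{\mathrm T}\rho(g)^{\mathrm T}\succ0,\qquad B=RX^{\mathrm T}M_\nu^{\mathrm T}S^{-1},\qquad \Delta=BSB^{\mathrm T},$$
and $Z=A+B$. For $u\in V^{\mathcal G}$ we have $RX^{\mathrm T}u^{\mathrm T}=0$, $uM_\nu=u$ and $uS=uXX^{\mathrm T}M_\nu^{\mathrm T}$. Hence
$$ZS=YX^{\mathrm T}M_\nu^{\mathrm T},\qquad BSu^{\mathrm T}=0,\qquad ZSZ^{\mathrm T}=K+\Delta .$$
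The augmented loss is therefore $\|W-Z\|_\nu^2+\|Y\|_F^2-\|Z\|_\nu^2$.

The tangent space at $W$ to the matrices of the same rank is $\{T_1W+WT_2\}$. So $W$ is critical exactly when $W^{\mathrm T}(W-Z)=0$ and $(W-Z)SW^{\mathrm T}=0$. The first equation says $W=\Pi Z$, where $\Pi$ is the orthogonal projector onto the column space of $W$. The second says that $\Pi$ commutes with $K+\Delta$. Conversely, any such commuting projector gives a solution.

Thus the critical points of (2) are the matrices $\Pi Z$, with $\Pi$ an orthogonal projector of rank at most $r$ commuting with $K+\Delta$. The loss there is $\|Y\|_F^2-\operatorname{tr}\Pi(K+\Delta)$. The same argument in $V^{\mathcal G}$ shows that the critical points of (1) are the matrices $\Pi A$ with $\Pi$ commuting with $K$. Their loss is $\|Y\|_F^2-\operatorname{tr}\Pi K$.

Let $\Pi^{inv}$ and $\Pi^\nu$ correspond to minimizers. By Ky Fan's maximum principle, they maximize these traces among all orthogonal projectors of rank at most $r$. Hence
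$$0\le\operatorname{tr}\Pi^{inv}\Delta\le L^{inv}-L^\nu\le\operatorname{tr}\Pi^\nu\Delta .\tag{3}$$

For a row $y\in\mathbb R^{1\times d_L}$, the vector $yR$ is orthogonal to $V^{\mathcal G}X$. Therefore
$$y\Delta y^{\mathrm T}=\max_{w\ne0}\frac{\langle wM_\nu X,\,yR\rangle^2}{\|w\|_\nu^2}\le\varepsilon(\nu)\|yR\|_2^2 .\tag{4}$$
Summing over a basis gives $\operatorname{tr}\Delta\le\varepsilon(\nu)\|R\|_F^2\le\varepsilon(\nu)L^{inv}$. With (3), this proves the loss inequalities.

Next, $\operatorname{Var}_\nu(\Pi Z)=\|\Pi B\|_\nu^2-\|\Pi BM_\nu X\|_F^2$. The rows of $BM_\nu$ are orthogonal to $V^{\mathcal G}$, since $BM_\nu XX^{\mathrm T}u^{\mathrm T}=BSu^{\mathrm T}=0$. The definition of leakage now gives
$$(1-\varepsilon(\nu))\operatorname{tr}\Pi\Delta\le\operatorname{Var}_\nu(\Pi Z)\le\operatorname{tr}\Pi\Delta ,\tag{5}$$
which proves the variance bound.

For equality, let $w$ attain $\varepsilon(\nu)$. Choose a unit row $z\perp V^{\mathcal G}X$ with $\langle wM_\nu X,z\rangle=\operatorname{dist}(wM_\nu,V^{\mathcal G})$. Let $Y$ have first row $z$ and all other rows zero. Then $K=0$ and $L^{inv}=1$, while (4) gives $L^\nu=1-\varepsilon(\nu)$. ∎

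### A.2 Proof of Theorem 3.2

We need six lemmas. Throughout, $g$ has law $\mu$ and $v_l(w)^2=\mathbb E\|w(\rho(g)-M)\|_l^2$. Independence gives
$$\|w\|_{l+l'}^2=\mathbb E\|w\rho(h_l)\|_{l'}^2,\qquad \|w\|_{l+1}\le C\|w\|_l,\qquad \|w\|_{l+1}^2=\|wM\|_l^2+v_l(w)^2 .\tag{6}$$
The first two lemmas hold for any Euclidean norm on $V$, so they also apply to quotient representations.

**Lemma A.1.** *Let $\mathcal A=\operatorname{span}\rho(\mathcal G)$ and $\mathcal J=\operatorname{span}\{\rho(h)-\mathbf I:h\in\mathcal G\}$. For all $l\ge0$ and $w\in V$,*
$$\|wT\|_l\le C\|T\|_F\|w\|_l\quad(T\in\mathcal A),\qquad \|wT\|_l\le C\|T\|_F\,v_l(w)\quad(T\in\mathcal J).$$

*Proof.* For a square integrable random matrix $\Xi$, the subspace $\{\mathbb E[\phi\,\Xi]:\phi\in L^2\}$ contains the support of $\Xi$. Indeed, a linear functional that vanishes on this subspace vanishes on $\Xi$ almost surely. Apply this to $\rho(g)$ and to $\rho(g)-M$. By Cauchy–Schwarz and (6), each $s\in\operatorname{supp}\mu$ satisfies
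$$\|w\rho(s)\|_l\le C_s\|w\|_l,\qquad \|w(\rho(s)-M)\|_l\le C_sv_l(w),$$
with $C_s$ independent of $l$ and $w$.

The matrices obeying a bound of the first kind form an algebra, which therefore contains $\mathcal A$. Those obeying a bound of the second kind form a subspace stable under right multiplication by $\mathcal A$. This subspace contains each $\rho(s)-\mathbf I$, because the identity lies in the support. It contains $\mathcal J$, because $\rho(sh)-\mathbf I=(\rho(s)-\mathbf I)\rho(h)+\rho(h)-\mathbf I$. Expanding $T$ in a basis finishes the proof. ∎

**Lemma A.2.** *Suppose that no nonzero row has a bounded orbit. Then, for $0\le l\le k$,*
$$\|w\|_l\le C\theta^{k-l}\|w\|_k,\qquad \|wM^l\|\le C\theta^k\|w\|_k .$$

*Proof.* For symmetric $H$, put $\Phi(H)=\mathbb E\rho(g)H\rho(g)^{\mathrm T}$. We claim that $\Phi(H)\succ H$ for some $H\succ0$.

Otherwise the subspace $\{(H,\Phi(H)-H)\}$ misses the open cone of pairs of positive definite matrices. Separation gives $D,P\succeq0$, not both zero, with
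$$\mathbb E\rho(g)^{\mathrm T}P\rho(g)=P-D .$$
In particular $P\neq0$. Write $P=J^{\mathrm T}J$, with $J$ of full row rank $p$. The equation shows that $\ker J$ is stable under $\rho(g)$ almost surely, hence under all of $\mathcal G$. So $J\rho(h)=\sigma(h)J$ for a representation $\sigma$, and $\mathbb E\sigma(g)^{\mathrm T}\sigma(g)\preceq\mathbf I$. By the symmetry of $\mu$,
$$\mathbb E\big(\|\sigma(g)\|_F^2+\|\sigma(g)^{-1}\|_F^2\big)\le2p .$$
Each singular value $s$ contributes $s^2+s^{-2}\ge2$. Thus $\sigma$ is orthogonal almost surely, and hence on $\mathcal G$. The rows of $J$ then have bounded orbits, a contradiction.

So $\Phi(H)\succeq(1+c)H$, and iteration gives $\|w\|\le C\theta^k\|w\|_k$. Applying this to $w\rho(h_l)$ with $k-l$ steps proves the first inequality.

Choose $k_0$ such that $\|w\|_{l+k_0}\ge2\|w\|_l$ for all $l$ and $w$. By (6) and Lemma A.1, applied to $T=\rho(h_{k_0})-\mathbf I$,
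$$2\|w\|_l\le\big(\mathbb E\|w\rho(h_{k_0})\|_l^2\big)^{1/2}\le\|w\|_l+Cv_l(w).$$
Hence $v_l(w)\ge c\|w\|_{l+1}$, and (6) gives $\|wM\|_l\le\theta\|w\|_{l+1}$. Consequently
$$\|wM^l\|\le C\theta^{k-l}\|wM^l\|_{k-l}\le C\theta^k\|w\|_k.\qquad∎$$

We now turn to $U$. The group acts boundedly on each $U_i/U_{i-1}$, so it preserves a Euclidean norm $|\cdot|$ there. Choose a complement $V_i$ of $U_{i-1}$ in $U_i$, and identify it with this quotient. On $U=\bigoplus_iV_i$ we can write
$$\rho(h)=\big(\mathbf I+b(h)+b'(h)\big)\pi(h).\tag{7}$$
Here $\pi$ is a block diagonal orthogonal representation, $b(h)$ maps each $V_i$ to $V_{i-1}$, and $b'(h)$ lowers the index by at least two. Comparing blocks gives
$$b(hh')=b(h)+\pi(h)b(h')\pi(h)^{-1}.\tag{8}$$

Let $\mathcal H$ be the space of maps that lower the index by exactly one, with the Hilbert–Schmidt inner product. Let $\mathcal B=\operatorname{span}b(\mathcal G)\subseteq\mathcal H$. For $w=\sum_iw_i\in U$ and $t\ge1$, put
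$$|w|_t^2=\sum_it^i|w_i|^2 .$$

**Lemma A.3.** *The complements can be chosen so that $\mathbb Eb(h_l)=0$ for all $l$. There is then an $l_0$ such that $b(\operatorname{supp}\mu^{*l_0})$ spans $\mathcal B$. For $m\ge1$ and $0\ne x\in V_m$, we have $x\mathcal B\neq0$ and*
$$\mathbb E|xb(h_l)|^2\ge c\lfloor l/l_0\rfloor\,|x|^2 .$$

*Proof.* Conjugating $\rho$ by $\mathbf I+\xi$, with $\xi\in\mathcal H$, amounts to changing the complements. It replaces $b$ by $b+\xi-\pi\xi\pi^{-1}$.

The operator $Q\xi=\mathbb E\pi(g)\xi\pi(g)^{-1}$ is self-adjoint. Also $\langle\xi,\xi-Q\xi\rangle=\frac12\mathbb E|\xi-\pi(g)\xi\pi(g)^{-1}|^2$. So the range of $1-Q$ is the orthogonal complement of the space of $\mathcal G$-fixed elements. By (8), the projection of $b$ onto the fixed elements is additive. It changes sign under inversion and thus has mean zero. We can therefore solve $(1-Q)\xi=-\mathbb Eb(g)$. After this change $\mathbb Eb(g)=0$, and (8) gives $\mathbb Eb(h_l)=0$.

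The supports of $\mu^{*l}$ increase and have dense union, so $l_0$ exists. If $x\mathcal B=0$, then the orbit of $x$ is bounded modulo $U_{m-2}$. This means $x\in U_{m-1}$, so $x=0$. Hence $\mathbb E|xb(h_{l_0})|^2\ge c|x|^2$ on $V_m$.

By (8), $xb(h_l)$ is a martingale. Since $\pi$ is orthogonal, each block of $l_0$ steps adds at least $c|x|^2$ to its second moment. ∎

We fix these complements from now on.

**Lemma A.4.** *For $w\in U$, $k\ge1$ and $0\le l\le t$,*
$$\mathbb E|w\rho(h_l)|_t^2\le C|w|_t^2,\qquad c|w|_k\le\|w\|_k\le C|w|_k .$$

*Proof.* The definition of $|\cdot|_t$ gives
$$|wb(h)|_t\le Ct^{-1/2}\|\rho(h)\|_F|w|_t,\qquad |wb'(h)|_t\le Ct^{-1}\|\rho(h)\|_F|w|_t .\tag{9}$$
Expand $|w\rho(g)|_t^2$ using (7). The term of order $t^{-1/2}$ has mean zero, so $\mathbb E|w\rho(g)|_t^2\le(1+C/t)|w|_t^2$. Iteration proves the first claim. Since $\|w\|\le C|w|_k$, it also proves $\|w\|_k\le C|w|_k$.

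For the lower bound, choose finitely many $s_i$ in the group generated by $\operatorname{supp}\mu$, such that the $\pi(s_i)$ form a basis of $\operatorname{span}\pi(\mathcal G)$. The coordinates of $\pi(h)$ in this basis are bounded uniformly in $h$. Write $\pi(s_i)=\rho(s_i)-(\rho(s_i)-\pi(s_i))$. Lemma A.1, (9) and the upper bound give
$$\|w\pi(h)\|_k\le C\|w\|_k+Ck^{-1/2}|w|_k\qquad\text{for all }h\in\mathcal G.\tag{10}$$

We prove the lower bound on $U_m$ by induction on $m$. It is clear on $U_0$. Let $m\ge1$, $w\in U_m$ and $k\ge2l_0$. Put $l=\lfloor k/2\rfloor$, $l'=k-l$ and
$$z=w\rho(h_l)\pi(h_l)^{-1}.$$
By (10), (6) and the first claim,
$$\mathbb E\|z\|_{l'}^2\le C\|w\|_k^2+Ck^{-1}|w|_k^2 .$$
By (7), $z_m=w_m$ and $z_{m-1}=w_{m-1}+w_mb(h_l)$. In particular, $z-\mathbb Ez\in U_{m-1}$. The induction hypothesis and Lemma A.3 give
$$\mathbb E\|z\|_{l'}^2\ge\mathbb E\|z-\mathbb Ez\|_{l'}^2\ge ck^{m-1}\mathbb E|w_mb(h_l)|^2\ge c|w_m|_k^2 .$$
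Apply the induction hypothesis once more, now to $w-w_m$. Together with the upper bound and the last two displays, it yields
$$|w|_k\le|w_m|_k+C\|w-w_m\|_k\le C|w_m|_k+C\|w\|_k\le C\|w\|_k+Ck^{-1/2}|w|_k .\tag{11}$$
For large $k$, the last term can be absorbed on the left. The finitely many remaining $k$ are covered by equivalence of norms. ∎

**Lemma A.5.** *Write $w\in V$ as $w=u+f$, with $u\in U$ and $f\in U^\perp$. Then, for $k\ge1$,*
$$|u|_k\le C\|w\|_k,\qquad \|f\|+\|fM^k\|\le C\theta^k\|w\|_k .$$
*In particular, $\|w\|\le C\|w\|_k$.*

*Proof.* Assume $\|w\|_k=1$. Write $f\rho(h)=f\bar\rho(h)+f\gamma(h)$, with the two terms in $U^\perp$ and $U$. Here $\bar\rho$ is the representation on $V/U$, which has no nonzero bounded orbit by the definition of $U$. Put $\bar M=\mathbb E\bar\rho(g)$. Since $\mathbb E\|f\bar\rho(h_k)\|^2\le1$, Lemma A.2 gives
$$\big(\mathbb E\|f\bar\rho(h_l)\|^2\big)^{1/2}\le C\theta^{k-l},\qquad \|f\bar M^l\|\le C\theta^k\qquad(0\le l\le k).$$
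The case $l=0$ bounds $\|f\|$. Next,
$$f\rho(h_k)=f\bar\rho(h_k)+\sum_{l=0}^{k-1}f\bar\rho(h_l)\,\gamma(g_{l+1})\,\rho(g_{l+2}\cdots g_k).\tag{12}$$
By independence and Lemma A.4, the $l$-th summand has $L^2$ norm at most $C\theta^{k-l}(k-l)^{d_0}$. These bounds have bounded sum, so $\|f\|_k\le C$. Thus $\|u\|_k\le C$, and Lemma A.4 gives $|u|_k\le C$.

The expectation of the $l$-th summand is $f\bar M^l(\mathbb E\gamma(g))M^{k-l-1}$. Its norm is at most $C\theta^kk^{d_0}$, again by Lemma A.4. Taking expectations in (12) and increasing $\theta$ gives $\|fM^k\|\le C\theta^k$. ∎

**Lemma A.6.** *For $u\in U$ and $t\ge k\ge1$,*
$$\operatorname{dist}(uM^k,V^{\mathcal G})\le C(t^{-j/2}+\theta^k)|u|_t,$$
*where the term $t^{-j/2}$ is omitted if $j=\infty$. If $j<\infty$, there is a row $w^\circ\in U_j\setminus U_{j-1}$ that is $\mathcal G$-fixed modulo $U_{j-1}$ and satisfies $w^\circ M^k-w^\circ\in V^{\mathcal G}$ for all $k$.*

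*Proof.* On $U_i/U_{i-1}$, the matrix $M$ acts as the self-adjoint contraction $\mathbb E\pi(g)$. By strict convexity, an eigenvector $x$ with eigenvalue $\pm1$ satisfies $x\pi(s)=\pm x$ on $\operatorname{supp}\mu$. The eigenvalue $-1$ is impossible, since the support contains the identity. The eigenspace for $1$ consists of the $\mathcal G$-fixed vectors.

Let $N\subseteq U$ be the generalized eigenspace of $M|_U$ for the eigenvalue $1$. All other eigenvalues lie in $(-1,1)$, so
$$\operatorname{dist}(uM^k,N)\le C\theta^k\|u\| .$$
If $j=\infty$, counting multiplicities gives $N=V^{\mathcal G}$, and we are done.

If $j<\infty$, the same count gives $N\cap U_{j-1}=V^{\mathcal G}$. Hence, for every $v\in U$,
$$\operatorname{dist}(v,V^{\mathcal G})\le C\operatorname{dist}(v,N)+C\operatorname{dist}(v,U_{j-1}).$$
We also have $\operatorname{dist}(v,U_{j-1})\le Ct^{-j/2}|v|_t$. Lemma A.4 and Jensen's inequality give $|uM^k|_t\le C|u|_t$. Taking $v=uM^k$ proves the bound.

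Finally, the multiplicity count provides $w^\circ\in(N\cap U_j)\setminus U_{j-1}$. Since $M$ is diagonalizable on $U_j/U_{j-1}$, the class of $w^\circ$ is fixed by $M$, and hence by $\mathcal G$. So $w^\circ M-w^\circ\in N\cap U_{j-1}=V^{\mathcal G}$. The claim for all $k$ follows by iteration. ∎

*Proof of Theorem 3.2.* Let $\|w\|_k=1$ and write $w=u+f$ as in Lemma A.5. That lemma and Lemma A.6 with $t=k$ give
$$\operatorname{dist}(wM^k,V^{\mathcal G})\le C(k^{-j/2}+\theta^k),$$
with the first term absent if $j=\infty$. This proves both upper bounds.

If $j<\infty$, then $\operatorname{dist}(w^\circ M^k,V^{\mathcal G})$ is a positive constant, while $\|w^\circ\|_k^2\le Ck^j$ by Lemma A.4. Thus $\varepsilon_k\ge ck^{-j}$. ∎

### A.3 Proof of Theorem 3.3

Use the notation of Appendix A.1 with $\nu=\mu^{*k}$. There we found $\|B\|_k^2=\operatorname{tr}\Delta\le C\varepsilon_k$, which tends to zero by Theorem 3.2.

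*Part 1.* Let $P_1,\dots,P_p$ be the eigenprojectors of the nonzero eigenvalues of $K$, in decreasing order. For large $k$, the top $p$ eigenvalues of $K+\Delta$ are simple, with eigenprojectors $P_i'=P_i+O(\varepsilon_k)$. The remaining eigenvalues are $O(\varepsilon_k)$.

An orthogonal projector commuting with $K+\Delta$ therefore has the form $\Pi=\sum_{i\in\mathcal I}P_i'+\Pi'$, where $\Pi'$ projects into the span of the remaining eigenvectors. We have
$$\|\Pi'Z\|_k^2=\operatorname{tr}\Pi'(K+\Delta)\le C\varepsilon_k,\qquad \|P_i'Z-P_iA\|_k\le\|B\|_k+C\varepsilon_k\|AX\|_F .$$
So $\Pi Z$ is within $C\sqrt{\varepsilon_k}$ of $\sum_{i\in\mathcal I}P_iA$ in $\|\cdot\|_k$.

The matrices $\sum_{i\in\mathcal I}P_iA$ with $|\mathcal I|\le r$ are exactly the hard-wired critical points. Each is approximated by taking $\Pi'=0$. The minimizers of both problems have $\mathcal I=\{1,\dots,\min(p,r)\}$. Lemma A.5 transfers all these bounds to the Frobenius norm.

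*Part 2.* Take $\Pi^{inv}$ of rank $r$, depending only on $A$, and let $y^{\mathrm T}$ be a unit vector in its range. Subtracting an invariant matrix does not change $\operatorname{Var}_k$. So (5) and (3) give
$$\|\widehat W_k-\widehat W^{inv}\|_k^2\ge\operatorname{Var}_k(\widehat W_k)\ge(1-\varepsilon_k)(L^{inv}-L^k)\ge(1-\varepsilon_k)\,y\Delta y^{\mathrm T}.$$
The left side is at most $Ck^{-j}$ by Part 1. Taking $w=w^\circ$ in (4) gives
$$y\Delta y^{\mathrm T}\ge ck^{-j}\langle w^\circ X,yR\rangle^2 .$$

The pair $(A,R)$ is a linear coordinate system for $Y$, in which $R$ ranges over matrices with rows orthogonal to $V^{\mathcal G}X$. Since $w^\circ X\notin V^{\mathcal G}X$, for each $A$ the inner product vanishes only on a hyperplane of values of $R$. Fubini's theorem completes the proof. ∎

### A.4 Proof of Theorem 3.5

Choose an admissible $\mu$ with support $\Omega$, and use the coordinates of Lemma A.3. By (7) and (9), each element of $\Omega$ has operator norm at most $1+C/k$ on $(U,|\cdot|_{k^2})$. Hence
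$$|w\rho(h)|_{k^2}\le C|w|_{k^2}\qquad(w\in U,\ h\in\Omega^k).\tag{13}$$

*Lower bound.* For every $\nu$, we have $w^\circ M_\nu-w^\circ\in U_{j-1}$. Thus
$$\operatorname{dist}(w^\circ M_\nu,V^{\mathcal G})\ge\operatorname{dist}(w^\circ,U_{j-1})>0,$$
so $\varepsilon(\nu)>0$. If $\nu$ is supported on $\Omega^k$, then (13) gives $\|w^\circ\|_\nu\le Ck^j$. Hence $\varepsilon(\nu)\ge ck^{-2j}$.

The upper bound needs the following lemma.

**Lemma A.7.** *For each $k\ge1$, there is a distribution $\nu_0$ on $\Omega^k$ such that $\|w\|_{\nu_0}\ge c|w|_{k^2}$ for all $w\in U$.*

*Proof.* We first show that $b$ grows linearly along suitable words. For a unit vector $\xi\in\mathcal B$, the variable $\langle b(h_{l_0}),\xi\rangle$ has mean zero and is not almost surely zero. By compactness,
$$\max_{s\in\Omega^{l_0}}\langle b(s),\xi\rangle\ge c$$
uniformly in $\xi$. By (8), $\mathcal B$ is stable under conjugation by $\pi$. So for any $h$, we can append some $s\in\Omega^{l_0}$ that increases $\langle b(h),\xi\rangle$ by at least $c$.

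For a unit vector $x\in V_m$ with $m\geq 1$, the map $\beta\mapsto x\beta$ on $\mathcal B$ has norm at least $c$, by Lemma A.3 and compactness. Take $\xi$ to be a top singular vector of this map. We obtain
$$\max_{h\in\Omega^l}|xb(h)|\ge c\lfloor l/l_0\rfloor|x|\qquad(x\in V_m,\ m\ge1).\tag{14}$$

Put $N_k(w)=\max_{h\in\Omega^k}\|w\rho(h)\|$. This is a norm, and $N_k(w)\le C|w|_{k^2}$ on $U$ by (13). For $s\in\Omega^p$ we have $N_k(w\rho(s))\le N_{k+p}(w)\le C^pN_k(w)$. Using this in place of Lemma A.1, the argument for (10) gives
$$N_k(w\pi(h))\le CN_k(w)+Ck^{-1}|w|_{k^2}\qquad(h\in\mathcal G).\tag{15}$$

We show that $N_k(w)\ge c|w|_{k^2}$ on $U_m$ by induction on $m$. The case $m=0$ is clear. Let $m\ge1$, $w\in U_m$, $k\ge2l_0$, $l=\lfloor k/2\rfloor$ and $l'=k-l$. Choose $h\in\Omega^l$ attaining the maximum in (14) for $x=w_m$, and put $z=w\rho(h)\pi(h)^{-1}$.

Then $z-w\in U_{m-1}$, and its component in $V_{m-1}$ is $w_mb(h)$. The induction hypothesis, (15) and (13) give
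$$|w_m|_{k^2}\le C|z-w|_{l'^2}\le CN_{l'}(z)+CN_{l'}(w)\le CN_k(w)+Ck^{-1}|w|_{k^2}.$$
Applying the induction hypothesis to $w-w_m$, as in (11), yields $|w|_{k^2}\le CN_k(w)+Ck^{-1}|w|_{k^2}$. This proves the claim for large $k$, and equivalence of norms covers the rest.

Finally, take an $\eta$-net of the unit sphere of $(U,|\cdot|_{k^2})$, of size independent of $k$. For each point of the net, choose an $h\in\Omega^k$ attaining $N_k$. By (13), the maps $w\mapsto\|w\rho(h)\|$ are uniformly Lipschitz. So for a small fixed $\eta$, the uniform distribution $\nu_0$ on the chosen elements has the required property. ∎

*Upper bound.* Let $\Lambda\ge1$ bound the operator norms of $\rho(\Omega)$ on $V$. With $\theta$ from Lemma A.5, fix a positive integer $q$ such that $\theta^q\Lambda^4\le\frac12$. Put
$$\nu'=\nu_0*\mu^{*k},\qquad \nu=\mu^{*qk}*\nu' .$$
Then $\nu$ is supported on $\Omega^{(q+2)k}$, and $\Lambda^{-2k}\|v\|\le\|v\|_{\nu'}\le\Lambda^{2k}\|v\|$ for all $v\in V$.

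Let $\|w\|_\nu=1$. Then $\|w\|_{qk}\le\Lambda^{2k}$. By Lemma A.5, we can write $wM^{qk}=u+f'$ with $u\in U$ and $\|f'\|_{\nu'}\le C2^{-k}$. Jensen's inequality gives $\|wM^{qk}\|_{\nu'}\le1$, so $\|u\|_{\nu'}\le C$. By Lemmas A.5 and A.7,
$$\|u\|_{\nu'}^2=\mathbb E_{h\sim\nu_0}\|u\rho(h)\|_k^2\ge c\|u\|_{\nu_0}^2\ge c|u|_{k^2}^2 .$$
Hence $|uM_{\nu_0}|_{k^2}\le C$ by (13).

Now $wM_\nu=(uM_{\nu_0})M^k+f'M_{\nu'}$, and $\|f'M_{\nu'}\|\le\|f'\|_{\nu'}$. Lemma A.6 with $t=k^2$ gives
$$\operatorname{dist}(wM_\nu,V^{\mathcal G})\le C(k^{-j}+\theta^k+2^{-k}).$$
Thus $\varepsilon(\nu)\le Ck^{-2j}$. Since $q$ is fixed and the sets $\Omega^k$ increase, the bound follows for all lengths. ∎

### A.5 Proofs of Corollaries 3.6 and 3.7

*Proof of Corollary 3.6.* By (8), the maps $\xi\mapsto b(h)+\pi(h)\xi\pi(h)^{-1}$ define an isometric action on $\mathcal H$. If it has a fixed point, then $b$ is bounded. So $\rho$ is bounded on $U_1$, which gives $U_1=U_0$. The chain then stabilizes at $U_0$, and $j=\infty$.

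Conversely, let $x\mapsto x\sigma(h)+\tau(h)$ be an isometric action without a fixed point, written as a right action. All its orbits are unbounded, since the circumcenter of a bounded orbit is fixed. Consider the representation
$$(x,s)\mapsto(x\sigma(h)+s\tau(h),\,s).$$
Here $U_0=\{s=0\}$, and the quotient by $U_0$ is trivial and one-dimensional. Hence $j=1$. ∎

*Proof of Corollary 3.7.* Representations of a connected semisimple Lie group are completely reducible. If the group has no compact factors, its bounded representations are trivial. Thus $V/V^{\mathcal G}$ has no nonzero bounded orbit, and $U=V^{\mathcal G}$.

Now assume $U=V^{\mathcal G}$. Minimizers exist because $\mathcal F$ is closed and the losses are coercive. The two losses agree on invariant matrices, so $L^k\le L^{inv}$. Hence $\|\widehat W_k\|_k\le\|Y\|_F+\sqrt{L^{inv}}$.

Apply Lemma A.5 to each row. The matrices $\widehat W_k$ are bounded and lie within $C\theta^k$ of an invariant matrix. Also $\|\widehat W_kM^k-\widehat W_k\|_F\le C\theta^k$. By Jensen's inequality,
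$$\|\widehat W_kX-Y\|_F\le\|\widehat W_kM^kX-Y\|_F+C\theta^k\le\sqrt{L^{inv}}+C\theta^k .$$
Every limit point is therefore invariant, lies in $\mathcal F$, and has loss at most $L^{inv}$. ∎
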